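\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Sd}{\mathbb{S}_{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{\eps}}
\newcommand{\hi}{\overline{\eps}}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\newcommand{\cond}[1]{\ensuremath{(\mathbf{A_{#1}})}}
\DeclareMathOperator{\rk}{rk}

\title{Exact Bahadur--Kiefer Laws for Multivariate Quantile Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ahidar-Coutrix and Berthet approximated the empirical quantile surfaces of a law $P$ on $\R^d$ by the half-space empirical process, at the rate $n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$. We find the exact almost sure constant and the limit law of the remainder under their regularity conditions, which allow $P$ to be singular. Kiefer's univariate constant is multiplied by an explicit local index in $[1,\sqrt d]$, computed from the masses that the slice of $P$ along a quantile hyperplane gives to points, lines, planes, and so on. The factor is $\sqrt d$ if $P$ charges no hyperplane and no curve. On the probability scale, and over all levels, we show that $\sqrt d$ is an upper bound for every law charging no hyperplane and is exact for every absolutely continuous law. The factor $\sqrt d$ was previously known for bounded densities that are continuous and positive on a bounded connected open set of full mass.
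\end{abstract}

\section{Introduction}

\subsection{Short presentation}

Let $X,X_1,X_2,\dots$ be independent with law $P$ on $\R^d$, $d\ge2$. A quantile surface collects the quantiles of a given order of all the projections $\sca Xu$. The main theorem of \cite{AB} bounds the distance between the normalized estimation error of these surfaces and its linear approximation by $O(b_n)$ almost surely, where
\[
c_n=n^{-1/4}(\log n)^{1/2},\qquad b_n=c_n(\log\log n)^{1/4}.
\]
Its assumptions bear only on the projections. We replace this bound by an exact limit superior, a random equivalent and a limit law.

Section 2 recalls the univariate theorem and introduces the slices of $P$ and their index. Section 3 states the results and Section 4 proves them. The appendix contains three technical lemmas and the published tools that we use.

\subsection{Known principles}

On the line, the remainder in Bahadur's representation \cite{Bah} is an increment of the empirical process over a random interval with mass of order $n^{-1/2}$. There are about $n^{1/2}$ nearly independent increments of this size, and their maximum gives the laws of Kiefer \cite{Kie}, Shorack \cite{Sho} and Deheuvels and Mason \cite{DM}. See also \cite{Ein}.

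In $\R^d$ the intervals become bands between parallel hyperplanes. The closest result to ours is due to Ahidar-Coutrix \cite{A26}. He assumes that $P$ has a bounded density, continuous and positive on a bounded connected open set of full mass. There are then about $n^{d/2}$ nearly disjoint bands. He proves that on the probability scale Kiefer's constants are multiplied by $\sqrt d$, the ratio law holding in probability. He also treats submanifolds of directions, which we do not consider. For a general law charging no hyperplane he places the limit superior between $2^{-1/4}$ and $C\sqrt d$. A law on a line, with a restricted set of directions, shows him that the constant can change outside his class.

\subsection{Motivation}

Quantile surfaces were designed to handle laws carried by curves or other thin sets. For such laws two bands with very different directions can share most of their mass, and counting nearly disjoint bands no longer gives the answer. Among laws with a density, the known exact constants leave out unbounded supports, hence Gaussian laws. Finally, the ratio law is almost sure on the line, and one would like the same in $\R^d$.

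\subsection{A slicing principle}

Condition $P$ on a thin band and let the band shrink to a hyperplane. We show that a limit, the slice, exists for every quantile hyperplane. Moreover the mass that the slice puts on an affine subspace is already found, in a band of mass $\eps$, at distance $O(\eps)$ from this subspace. If the subspace has dimension $r-1$, that part of the band can be chosen in only about $\eps^{-r}$ different ways. Maximizing the increment under these $d$ constraints gives the constant.

The resulting formula has the form of the ground state energy of Derrida's generalized random energy model \cite{Der}. The reduction of a nonhierarchical model to a chain of constraints appears, for spin glasses, in Bolthausen and Kistler \cite{BK}. We use these works as a guide only.

\section{From quantile surfaces to slices}

\subsection{Univariate quantiles}

We write $\|\cdot\|_I$ for the supremum norm over $I$. The statement to be extended is the following.

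\begin{proposition}[\cite{Kie,Sho,DM}]
Let $U_n$ and $V_n$ be the uniform empirical and quantile processes on $I=(0,1)$. Almost surely,
\[
\limsup_{n\to\infty}\frac{\|U_n+V_n\|_I}{b_n}=2^{-1/4},\qquad
\lim_{n\to\infty}\frac{\|U_n+V_n\|_I}{c_n\|U_n\|_I^{1/2}}=1 .
\]
\end{proposition}

\subsection{Directional quantiles}

For $t=(u,\alpha)\in\Sd\times(0,1)$ let $F_u$ be the distribution function of $\sca Xu$ and let $Y(t)=F_u^{-1}(\alpha)$. Let $Y_n(t)$ be the same quantile for the empirical measure $P_n$. The quantile surface of order $\alpha$ seen from $O$ is $\{O+(Y(t)-\sca Ou)u:u\in\Sd\}$, so its estimation error is $Y_n-Y$ for every $O$. Put
\[
H(t)=\{x:\sca xu\le Y(t)\},\qquad \Lambda_n=\sqrt n(P_n-P),\qquad \E_n(t)=\Lambda_n(H(t)).
\]
Let $\B(t)$ be the $P$-Brownian bridge evaluated at $H(t)$. Expectation is written $\Ex$.

\medskip\noindent\textsc{Basic assumptions.} Fix a compact interval $\Delta$ of positive length, contained in the interior of a compact interval $\Delta_0\subset(0,1)$. Set $T=\Sd\times\Delta$ and $T_0=\Sd\times\Delta_0$. We use the two conditions under which \cite[Theorem 3.3]{AB} gives the rate $b_n$, with the same labels. They are imposed on $\Delta_0$ and the conclusions concern $\Delta$.

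\smallskip\noindent\cond1 Each $\sca Xu$ has a continuous positive density $f_u$ on the interval spanned by $F_u^{-1}(\Delta_0)$, and $h(t)=f_u(Y(t))$ satisfies $0<m\le h\le M<\infty$ on $T_0$.

\smallskip\noindent\cond3 As $\gamma\to0$,
\[
\rho(\gamma):=\sup_{t\in T_0,\,|y|<\gamma}|F_u(Y(t)+y)-\alpha-h(t)y|
=o\Big(\gamma^{3/2}\sqrt{\frac{\log(1/\gamma)}{\log\log(1/\gamma)}}\Big).
\]

\subsection{Slices and their index}

A \emph{band} is a difference of two closed half-spaces with the same normal. A \emph{flat} $G$ is an affine subspace. Its rank is $\rk G=\dim G+1$, with $\rk\emptyset=0$, and $G^\delta$ is its closed $\delta$-neighborhood. Let $2\eps_0$ be the distance from $\Delta$ to the complement of $\Delta_0$. For $t\in T$ and $0<|\eps|\le\eps_0$ put
\[
S(t,\eps)=H(u,\alpha)\,\triangle\,H(u,\alpha+\eps),\qquad \mu_{t,\eps}=P(\,\cdot\mid S(t,\eps)).
\]
Under \cond1 this band has mass $|\eps|$ and width at most $|\eps|/m$.

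\begin{theorem}[Slices]\label{slices}
Assume \cond1 and \cond3.
\begin{itemize}
\item[(i)] For every $t\in T$ there is a probability $\mu_t$ on $\partial H(t)$ such that $\mu_{t',\eps}\to\mu_t$ weakly as $(t',\eps)\to(t,0)$. In particular $t\mapsto\mu_t$ is weakly continuous.
\item[(ii)] For every $\eta>0$ there is $\delta_0>0$ such that
\[
\mu_{t,\eps}(G^\delta)\ge\mu_t(G)-\eta
\]
for all $t\in T$, all flats $G\subset\partial H(t)$, all $\delta\le\delta_0$ and $0<|\eps|\le\delta_0\delta$.
\end{itemize}
\end{theorem}

Slices along almost every hyperplane are classical \cite[Chapter 10]{Mat}. What we need is their existence everywhere and the linear scale in (ii).

\begin{definition}[Index]
Let $\mu$ be a probability on a hyperplane of $\R^d$. For $r=0,\dots,d$ let $a(r)=\sup\{\mu(G):\rk G=r\}$, and let $\hat a$ be the least concave majorant of $a$. The index of $\mu$ is
\[
\kappa(\mu)=\sum_{r=1}^d\sqrt{s_r},\qquad s_r=\hat a(r)-\hat a(r-1).
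\]
We write $\kappa(t)=\kappa(\mu_t)$ and $s_{d+1}=0$.
\end{definition}

\begin{proposition}\label{index}
\begin{itemize}
\item[(i)] The index is weakly lower semicontinuous and lies in $[1,\sqrt d]$. It equals $\sqrt d$ if and only if $\mu(G)\le(\rk G)/d$ for all flats $G$.
\item[(ii)] The hyperplane contains flats $G_1\subset\dots\subset G_d$, with $\rk G_r=r$, such that $\mu(G_r)=\hat a(r)$ whenever $s_r>s_{r+1}$.
\item[(iii)] There is a bounded Borel function $g\ge0$ with $\int g\,d\mu=\kappa(\mu)$ and
\begin{equation}\label{feasible}
\int_Gg^2\,d\mu\le\rk G\quad\text{for all flats }G.
\end{equation}
\end{itemize}
\end{proposition}

The inequality in (i) is an affine form of the subspace concentration inequality of \cite{BLYZ}.

\subsection{Illustrations and comments}\label{examples}

\emph{A law on a circle.} Let $P$ have a smooth positive density $\theta$ on the unit circle of $\R^2$. Chords with level in $\Delta_0$ are uniformly transversal to the circle, so \cond1 and \cond3 hold. A chord makes equal angles at its ends $x,x'$. Its slice thus has two atoms, with weights proportional to $\theta(x)$ and $\theta(x')$, and
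\[
\kappa(t)=\frac{\sqrt{\theta(x)}+\sqrt{\theta(x')}}{\sqrt{\theta(x)+\theta(x')}} .
\]
This is less than $\sqrt2$ unless $\theta(x)=\theta(x')$, although no line is charged.

\emph{A law on the axes.} Let $P$ be the equal mixture of the standard normal laws on the $d$ coordinate axes, and let $\Delta_0\subset(1-\frac1{2d},1)$. With $\mathcal N$ the normal distribution function, $F_u(y)=d^{-1}\sum_i\mathcal N(y/|u_i|)$ for $y>0$. On $T_0$ the quantile $Y$ stays in a compact subset of $(0,\infty)$, so the assumptions hold. The slice has affinely independent atoms, with weights $p_i$ proportional to $\mathcal N'(Y/u_i)/|u_i|$, read as $0$ if $u_i=0$. Hence $\kappa(t)=\sum_i\sqrt{p_i}$, which is continuous and takes every value in $[1,\sqrt d]$. The function $J=\mathcal N'\circ\mathcal N^{-1}$ is concave, hence subadditive, so $h(t)\ge J(d(1-\alpha))/d$, with equality only in the coordinate directions. There $\kappa=1$. The constant in \eqref{lil} below is therefore strictly smaller than it would be with $\sqrt d$ in place of $\kappa$.

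\section{Results}

\subsection{The main result}

The remainder studied in \cite{AB} is
\[
R_n=\sqrt n\,(Y_n-Y)+\frac{\E_n}h .
\]

\begin{theorem}[Exact Bahadur--Kiefer laws]\label{main}
Under \cond1 and \cond3,
\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{\|R_n\|_T}{b_n}
=\sup_{t\in T}\frac{\kappa(t)\,(2\alpha(1-\alpha))^{1/4}}{h(t)}\quad a.s.,
\end{equation}
\begin{equation}\label{ratio}
\frac{\|R_n\|_T}{c_n\,\big\|\kappa\,|\E_n|^{1/2}/h\big\|_T}\longrightarrow1\quad\text{in probability},
\end{equation}
and $\|R_n\|_T/c_n$ converges in law to $\|\kappa\,|\B|^{1/2}/h\|_T$. If moreover $\kappa$ is continuous on $T$ and $\Ex|X|^p<\infty$ for some $p>0$, then \eqref{ratio} holds almost surely.
\end{theorem}

If $P$ has a locally bounded density, so does each slice on its hyperplane, and $\kappa\equiv\sqrt d$. The almost sure ratio law thus covers the nondegenerate Gaussian and Student laws, as well as both examples of Section \ref{examples}.

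\subsection{Laws with maximal index}

Only hyperplanes and curves can lower the constant.

\begin{theorem}\label{generic}
Assume \cond1 and \cond3, and that $P$ charges no hyperplane and no $C^1$ curve. Then $\kappa=\sqrt d$ on a dense subset of $T$, and $\kappa$ may be replaced by $\sqrt d$ in \eqref{lil}, in \eqref{ratio} and in the limit law. If $d\ge3$ and $1/2\in\Delta$, the assumption on curves follows from the others.
\end{theorem}

The circle shows that the assumption on curves is needed in the plane. For the related link between atomic slices and rectifiability see Tasso \cite{Tas}.

\subsection{All levels, without regularity}

Let $T_*=\Sd\times(0,1)$. The remainder on the probability scale, studied in \cite{A26}, is
\[
K_n(t)=\sqrt n\,\big(F_u(Y_n(t))-\alpha\big)+\E_n(t).
\]
The next theorem assumes neither \cond1 nor \cond3.

\begin{theorem}\label{free}
If $P$ charges no hyperplane, then
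\[
\limsup_{n\to\infty}\frac{\|K_n\|_{T_*}}{c_n\|\E_n\|_{T_*}^{1/2}}\le\sqrt d\quad a.s.
\]
If $P$ is absolutely continuous, this ratio tends to $\sqrt d$ in probability and $\limsup_n\|K_n\|_{T_*}/b_n=2^{-1/4}\sqrt d$ almost surely.
\end{theorem}

For the full sphere of directions, this replaces $C\sqrt d$ in \cite[Corollary 2.2]{A26} by the best possible value $2^{-1/4}\sqrt d$. It also removes every condition on the density and its support from \cite[Theorem 2.3]{A26}.

\section{Proofs}

Constants $c,C$ may change from line to line. The tools (T1)--(T6) are stated in Section \ref{tools}.

\subsection{Proof of Theorem \ref{slices}}

\paragraph{Preliminary step.} By \cond3 for small $y$, and since $h\le M$ for the other $y$,
\begin{equation}\label{taylor}
|F_u(Y(t)+y)-\alpha-h(t)y|\le C|y|^{5/4},\qquad t\in T_0,\ y\in\R .
\end{equation}
In particular
\begin{equation}\label{thin}
\P(|\sca Xu-Y(t)|\le y)\le Cy,\qquad t\in T_0,\ y\ge0 .
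\end{equation}
As $F_u$ crosses $\alpha$ strictly at $Y(t)$, the function $Y$ is continuous on $T_0$. By \eqref{thin}, $t\mapsto1_{H(t)}$ is continuous in $L^1(P)$. For a Schwartz function $k$ write $k_\ell=\ell^{-1}k(\cdot/\ell)$. Integration by parts and \eqref{taylor} give, on $T_0$,
\begin{equation}\label{ibp}
\Big|\int k_\ell(\sca xu-Y(t))\,dP(x)-h(t)\int k\Big|\le C\ell^{1/4}\int|y|^{5/4}|k'(y)|\,dy .
\end{equation}
So $h$ is a uniform limit of continuous functions, and is continuous.

Fix an even Schwartz function $\chi(y)=\int e^{i\lambda y}\hat\chi(\lambda)d\lambda$, with $\hat\chi=1/(2\pi)$ on $[-1,1]$ and $\hat\chi=0$ outside $[-2,2]$. Let $\varphi$ be the square of the characteristic function of a smooth radial probability density supported in the ball of radius $1/2$ of $\R^d$. Then $0\le\varphi\le1=\varphi(0)$. On any linear subspace $E\neq\{0\}$ we have $\varphi(b)=\int_Ee^{i\sca\zeta b}\hat\varphi_E(\zeta)d\zeta$, where $\hat\varphi_E$ is smooth, radial, supported in the unit ball, and depends only on $\dim E$. For $E\subset u^\perp$ with orthogonal projection $\Pi_E$, for $|z|\le R$ and $w>0$, put
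\[
\Phi(x)=\varphi\big(\Pi_E(x-z)/w\big),\qquad
f^{\ell}(y)=\int\chi_\ell(\sca xu-y)\,\Phi(x)\,dP(x).
\]

\paragraph{Step I.} We show that there is $c_R>0$ such that, for $t\in T$, $0<|\eps|\le\eps_0$ and $0<\ell\le c_Rw$,
\begin{equation}\label{key}
\Big|\int\Phi\,d\mu_{t,\eps}-\frac{f^\ell(Y(t))}{h(t)}\Big|\le C\Big(\ell^{1/4}+\frac{|\eps|}\ell\Big),
\end{equation}
where $C$ does not depend on $E,z,w,R$.

Let $\psi=\chi_{1/2}-\chi$, so that $\hat\psi$ is supported in $1\le|\lambda|\le4$. The substitution $\zeta=\lambda v$ gives a decomposition into plane waves. For $y\in\R$ and $b\in E$,
\[
\psi(y)\varphi(b)=\int_{v\in E,\,|v|\le1}k^v(y+\sca vb)\,dv,\qquad
k^v(y)=\int e^{i\lambda y}\hat\psi(\lambda)\hat\varphi_E(\lambda v)|\lambda|^{\dim E}d\lambda .
\]
The $k^v$ form a bounded set of Schwartz functions, each with integral zero. Hence
\[
f^{\ell/2}(y)-f^\ell(y)=\int_{|v|\le1}\int k^v_\ell\Big(\sca xu-y+\frac\ell w\sca v{x-z}\Big)dP(x)\,dv .
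\]
Let $y\in I=[Y(u,\alpha-\eps_0),Y(u,\alpha+\eps_0)]$. By the continuity of $Y$ and compactness, if $c_R$ is small the affine function in parentheses equals $a(\sca x{u'}-Y(t'))$ for some $t'=(u',\alpha')\in T_0$ and $1\le a\le2$. So \eqref{ibp} gives $|f^{\ell/2}-f^\ell|\le C\ell^{1/4}$ on $I$.

It follows that $f^{\ell/2^j}$ converges uniformly on $I$ to a function $f$ with $|f-f^\ell|\le C\ell^{1/4}$. Since $\chi_\ell$ is an approximate identity, $f$ is the density on $I$ of the image of $\Phi P$ under $\sca\cdot u$. By \eqref{thin} and the decay of $\chi'$, the function $f^\ell$ is $C/\ell$-Lipschitz on $I$. Finally, $|\eps|\int\Phi\,d\mu_{t,\eps}$ is the integral of $f$ over an interval that has $Y(t)$ as an endpoint and length $|\eps|/h(t)+O(|\eps|^{5/4})$. This proves \eqref{key}.

\paragraph{Step II.} We prove (i). Take $E=u^\perp$, $z=0$ and $\ell$ small. As $w\to\infty$, $\int(1-\Phi)dP\to0$ uniformly in $u$. For large $w$, \eqref{ibp} and \eqref{key} then give $\int\Phi\,d\mu_{t,\eps}\ge1-C\ell^{1/4}$ when $|\eps|\le\ell^2$. When $|\eps|>\ell^2$ we have $\mu_{t,\eps}\le\ell^{-2}P$. Since $\varphi$ vanishes at infinity and $Y$ is bounded, the family $(\mu_{t,\eps})$ is tight.

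Let $\mu$ be a limit point as $(t',\eps)\to(t,0)$. It is carried by $\partial H(t)$. Passing to the limit in \eqref{key} gives $\int\Phi\,d\mu=\lim_{\ell\to0}f^\ell(Y(t))/h(t)$ for $E=u^\perp$ and all $z,w$. Up to a factor, these integrals are the convolutions of $\mu$ with an approximate identity of the hyperplane. They determine $\mu$, so the limit point is unique.

\paragraph{Step III.} We prove (ii). Choose $R$ with $\mu_t(|x|>R)\le\eta$ for all $t$. We may assume that $G$ is a proper subflat of $\partial H(t)$ containing a point $z$ with $|z|\le R$, the other cases being trivial. Let $E$ be the orthogonal complement of $G-z$ in $u^\perp$, and take $w=\sqrt{\delta|\eps|}$ and $\ell=c_Rw$. Then $\Phi=1$ on $G$. Comparing \eqref{key} with its limit as $\eps\to0$, for this fixed $\Phi$, gives
\[
\int\Phi\,d\mu_{t,\eps}\ge\mu_t(G)-C(\ell^{1/4}+|\eps|/\ell).
\]
On $S(t,\eps)\setminus G^\delta$ we have $|\Pi_E(x-z)|/w\ge(\delta-|\eps|/m)/w$. So both the supremum of $\Phi$ on this set and the error above tend to zero with $\delta_0$. \qed

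\subsection{Proof of Proposition \ref{index}}

(i) The $s_r$ are nonnegative, nonincreasing and sum to one. This gives the bounds. The value $\sqrt d$ is reached exactly when all $s_r=1/d$, that is when $a(r)\le r/d$ for all $r$.

Suppose $\mu_j\to\mu$ and $\mu_j(V_j)\to a>0$ for flats $V_j$ of rank $r$. By tightness the $V_j$ meet a fixed ball. A subsequence converges to a flat $V$ of rank $r$, and $\mu(V)\ge a$. So $a(r)$ is attained and is upper semicontinuous in $\mu$. The index is a continuous function of $(a(r))_{0<r<d}$, and it is nonincreasing in each variable by Karamata's inequality. It is thus lower semicontinuous.

(ii) We use the argument of the Harder--Narasimhan filtration \cite{HN}. Extend $\hat a$ by $1$ beyond $d$. Let $r_1<\dots<r_J$ be the $r$ with $s_r>s_{r+1}$. At these points $a=\hat a$, so the hyperplane contains flats $V_j$ of rank $r_j$ and mass $\hat a(r_j)$. Let $i<j$ and $l=r_i-\rk(V_i\cap V_j)$. The span of $V_i\cup V_j$ has rank at most $r_j+l$, so
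\[
\hat a(r_i)+\hat a(r_j)=\mu(V_i\cap V_j)+\mu(V_i\cup V_j)\le\hat a(r_i-l)+\hat a(r_j+l).
\]
By concavity $ls_{r_i}\le ls_{r_j+1}$, which forces $l=0$. The $V_j$ are therefore nested, and we complete them to a full flag.

(iii) Put $V_0=\emptyset$ and $r_0=0$. Let $g=s_{r_j}^{-1/2}$ on $V_j\setminus V_{j-1}$ and $g=0$ outside $V_J$. Since $\mu(V_j\setminus V_{j-1})=(r_j-r_{j-1})s_{r_j}$, we have $\int g\,d\mu=\kappa(\mu)$. For a flat $G$ let $l_j=\rk(G\cap V_j)-\rk(G\cap V_{j-1})$. The span of $(G\cap V_j)\cup V_{j-1}$ has rank at most $r_{j-1}+l_j$. Hence
\[
\mu(G\cap V_j\setminus V_{j-1})\le\hat a(r_{j-1}+l_j)-\hat a(r_{j-1})\le l_js_{r_j},
\]
and $\int_Gg^2d\mu\le\sum_jl_j\le\rk G$. \qed

\subsection{Preliminaries to the proof of the main theorem}

From now on $L=\log n$, $W_n=n(P_n-P)$, and
\[
\gamma=\frac{L^{-5}}{\sqrt n},\qquad \lo=\frac{L^{-3}}{\sqrt n},\qquad \hi=\frac L{\sqrt n},\qquad \tau_n=e^{-\sqrt L}.
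\]
``With high probability'' means with probability at least $1-n^{-c}$, for some $c>0$ and all large $n$. By (T1), with high probability,
\begin{equation}\label{tiny}
|W_n(S)|\le Cn^{1/4}/L\quad\text{for all bands $S$ with }P(S)\le\lo .
\end{equation}

\begin{proposition}[Upper bound]\label{upper}
Assume \cond1 and \cond3, and let $\eta>0$. With high probability, for all $t\in T$ and $|\eps|\le\hi$,
\[
|W_n(S(t,\eps))|\le(\kappa(t)+\eta)\sqrt{n|\eps|L}+Cn^{1/4}/L .
\]
\end{proposition}

\begin{proof}
By \eqref{tiny} we may suppose $|\eps|\ge\lo$. Let $\delta=L^2/\sqrt n$, and let $(G_r)$ be the flag of Proposition \ref{index}(ii) for $\mu_t$. Put $A_0=\emptyset$, $A_r=S(t,\eps)\cap G_r^\delta$ and $B_r=A_r\setminus A_{r-1}$. For large $n$, $A_d=S(t,\eps)$.

\emph{Covering.} We claim that for each $r$ the tuples $(B_1,\dots,B_r)$, as $t$ and $\eps$ vary, have a $C\gamma$-net in $L^1(P)$ of size at most $n^{r/2+o(1)}$. For $q\le d$ points define
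\[
D(z_1,\dots,z_q)=\Big\{\sum\lambda_iz_i+v:\ \sum\lambda_i=1,\ |\lambda_i|\le1,\ |v|\le(d+1)\delta\Big\},
\]
with $D=\emptyset$ if $q=0$. All the sets $A_r\setminus D$ belong to one VC class. By (T1) there is a deterministic set $Z$ of $n^{1/2+o(1)}$ points that meets each of them whose mass exceeds $\gamma$.

Project $Z\cap A_r$ orthogonally on $G_r$. Choose $z_1,\dots,z_q\in Z\cap A_r$, $q\le r$, whose projections form a simplex of maximal volume in the affine hull of all the projections. By Cramer's rule, each projected point has barycentric coordinates in $[-1,1]$. Thus $Z\cap A_r\subset D=D(z_1,\dots,z_q)$, and so $P(A_r\setminus D)\le\gamma$. Also $D$ lies within $(2d+1)\delta$ of $\partial H(t)$, so $P(D)\le C\delta$ by \eqref{thin}. There are at most $n^{r/2+o(1)}$ such sets $D$. On each of them, by (T2), the traces of the tuples have a $\gamma$-net of size $(C\delta/\gamma)^C=n^{o(1)}$. The claim follows.

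\emph{Optimization.} Put
\[
x_r=\frac{W_n(B_r)^2}{nL(P(B_r)+\gamma L)},\qquad p_r=\frac{P(B_r)}{|\eps|}.
\]
By Lemma \ref{chi}, with high probability $x_1+\dots+x_r\le r+\eta$ for all $r,t,\eps$. We have $\sum p_r=\sum s_r=1$. By Theorem \ref{slices}(ii), uniformly in $t$ and $\eps$,
\[
p_1+\dots+p_r\ge s_1+\dots+s_r-o(1)\quad\text{whenever }s_r>s_{r+1}.
\]
The sequence $\sigma_r=\sqrt{s_r}+\eta$ is nonincreasing and changes only at such $r$. Summation by parts gives
\[
\sum\sigma_rx_r\le\sum\sigma_r+\eta\sigma_1,\qquad
\sum\frac{p_r}{\sigma_r}\le\sum\frac{s_r}{\sigma_r}+o(1)\le\kappa(t)+o(1).
\]
Since $\gamma L\le|\eps|/L$, we get, for $\eta<1$ and large $n$,
\[
\frac{|W_n(S(t,\eps))|}{\sqrt{n|\eps|L}}\le\sum\sqrt{x_r(p_r+1/L)}
\le\frac12\sum\Big(\sigma_rx_r+\frac{p_r+1/L}{\sigma_r}\Big)\le\kappa(t)+(d+2)\eta .\qedhere
\]
\end{proof}

The lower bound requires no assumption on $P$. We first obtain it with a probability that is not too small, and then use concentration, a device due to Frieze \cite{Fri}.

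\begin{proposition}[Many similar bands]\label{many}
Let $\mu$ be a probability on a hyperplane and let $\eta>0$. There are $c>0$ and an open weak neighborhood $\mathcal V$ of $\mu$ such that the following holds for each $C_1$ and all large $n$. Let $\lo\le\eps\le\hi$, and let $\mathcal S$ be a family of at least $\eps^{-d}e^{-C_1\sqrt L}$ bands such that
\begin{itemize}
\item[(a)] each $S\in\mathcal S$ has mass $\eps$, has width at most $C_1\eps$, and $P(\cdot\mid S)\in\mathcal V$;
\item[(b)] the normals lie in an $\eps$-separated subset of $\Sd$, and bands with the same normal are disjoint.
\end{itemize}
Then $\max_{\mathcal S}|W_n(S)|\ge(\kappa(\mu)-\eta)\sqrt{n\eps L}$ with probability at least $1-n^{-c}$.
\end{proposition}

\begin{proof}
We prove this with $5\eta$ in place of $\eta$, and write $\kappa=\kappa(\mu)$. Approximate the function of Proposition \ref{index}(iii) in $L^2(\mu)$ and rescale slightly. This gives a bounded continuous $g\ge0$ that satisfies \eqref{feasible} and $\int g\,d\mu>\kappa-\eta$. Let $\zeta\in(0,1)$ be chosen later, depending only on $\eta$. Take $\mathcal V$ and $\beta$ from Lemma \ref{rank}. Shrink $\mathcal V$ so that $\int g\,d\nu>\kappa-\eta$ and $\int g^2d\nu<d+\zeta$ for $\nu\in\mathcal V$.

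\emph{Overlaps.} Put $q(S,S')=\eps^{-1}\int_{S\cap S'}g^2dP<d+\zeta$. Let $1\le r\le d$, and let $(x_1,\dots,x_r)$ belong to the set $I_r(\beta)$ of Lemma \ref{rank}. If a band of $\mathcal S$ contains these points, its normal satisfies $|\sca{x_i-x_1}u|\le C_1\eps$. The normal thus lies within $C\eps$ of a fixed great sphere of dimension $d-r$. By (b), at most $C\eps^{r-d}$ bands contain the tuple. Integrating against $P(\cdot\mid S)^{\otimes r}$ and using Lemma \ref{rank}, we get
\[
\#\{S':q(S,S')\ge r-1+\zeta\}\le C\eps^{r-d}.
\]
This also holds for $r=0$, because $\#\mathcal S\le C\eps^{-d}$. Grouping the $S'$ according to $r-1+\zeta\le q<r+\zeta$ yields
\begin{equation}\label{overlap}
\sum_{S'\in\mathcal S}\eps^{-q(S,S')}\le C\eps^{-d-\zeta},\qquad S\in\mathcal S .
\end{equation}

\emph{Change of measure.} Let $\Pi=\sum_{i\le N}\delta_{X_i}$, where $N$ is an independent Poisson variable with mean $n$. Define $\lambda>0$ by $n\eps\lambda^2=2\log(1/\eps)$, and put
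\[
\mathcal L(A)=\exp\Big(\int_A\log(1+\lambda g)\,d\Pi-n\lambda\int_Ag\,dP\Big).
\]
Under $Q_S=\mathcal L(S)\P$ the process $\Pi$ is Poisson with intensity $n(1+\lambda g1_S)P$. Since $2\log(1/\eps)\sim L$, Chebyshev's inequality shows that the event
\[
\mathcal E=\Big\{\max_{S'\in\mathcal S}(\Pi(S')-n\eps)\ge(\kappa-2\eta)\sqrt{n\eps L}\Big\}
\]
has $Q_S(\mathcal E)\ge3/4$ for large $n$.

Under $Q_S$, the conditional mean of $\mathcal L(S')$ given $\Pi|_S$ is $\mathcal L(S\cap S')$. As $(1+x)\log(1+x)-x\le x^2/2$ for $x\ge0$, the mean of $\log\mathcal L(S\cap S')$ is at most $q(S,S')\log(1/\eps)$. The largest deviation of $\log\mathcal L(S\cap S')$ from its mean, over all $S'$, has expectation at most $C\lambda\sqrt{n\eps}\le C\sqrt L$. This follows from (T2) applied conditionally on $\Pi(S)$, whose mean and variance are $O(n\eps)$. By \eqref{overlap} and two uses of Markov's inequality, the event
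\[
\mathcal G=\Big\{\sum_{S'\in\mathcal S}\mathcal L(S')\le e^{C\sqrt L}\eps^{-d-\zeta}\Big\}
\]
has $Q_S(\mathcal G)\ge3/4$ for every $S$. Therefore
\[
\tfrac12\#\mathcal S\le\sum_SQ_S(\mathcal E\cap\mathcal G)
=\Ex\Big[1_{\mathcal E\cap\mathcal G}\sum_S\mathcal L(S)\Big]\le e^{C\sqrt L}\eps^{-d-\zeta}\,\P(\mathcal E),
\]
and $\P(\mathcal E)\ge n^{-\zeta/2-o(1)}$.

\emph{Concentration.} Outside an event of probability $O(n^{-3})$, we have $|N-n|\le\sqrt nL$, and by (T1) each $S\in\mathcal S$ contains at most $CL^2$ of the $X_i$ with $|i-n|\le\sqrt nL$. So $U=\max_{\mathcal S}|W_n(S)|$ exceeds $(\kappa-3\eta)\sqrt{n\eps L}$ with probability at least $n^{-\zeta}$.

By (T1), $\Ex U=o(n\eps)$. Hence (T3) applies to the functions $1_S-\eps$ with $v=3n\eps$, and
\[
\P\big(|U-\Ex U|\ge\eta\sqrt{n\eps L}\big)\le n^{-c_0\eta^2}
\]
for large $n$, with a universal $c_0>0$. Choose $\zeta<c_0\eta^2$. The two probability bounds force $\Ex U\ge(\kappa-4\eta)\sqrt{n\eps L}$. A second use of the last display completes the proof.
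\end{proof}

\begin{proposition}[Lower bound]\label{lower}
Assume \cond1 and \cond3. Let $k$ be continuous on $T$ with $1\le k\le\kappa$, and let $\eta>0$. With high probability, for all $t\in T$ and $|\eps|\le\hi$,
\[
\sup_{t'\in T,\ |t'-t|\le\tau_n}|W_n(S(t',\eps))|\ge(k(t)-\eta)\sqrt{n|\eps|L}-Cn^{1/4}/L .
\]
\end{proposition}

\begin{proof}
For $t_0\in T$ let $\mathcal V$ be given by Proposition \ref{many} for $\mu_{t_0}$ and $\eta/2$. By Theorem \ref{slices}(i), $t_0$ has a neighborhood on which $k\le\kappa(t_0)+\eta/2$ and $\mu_{t,\eps}\in\mathcal V$ for all small $\eps$. Finitely many of these neighborhoods cover $T$.

Now cover $T$ by $n^{o(1)}$ cells of diameter at most $\tau_n$, each the product of a cap and a subinterval of $\Delta$ of size at least $c\tau_n$. For large $n$ each cell lies in one of the neighborhoods. Let $\eps$ be a nonzero multiple of $\lo$ with $|\eps|\le\hi$. A product grid of mesh $|\eps|$ in a cell gives at least $c(\tau_n/|\eps|)^d$ bands $S(t',\eps)$ that satisfy (a) and (b). Apply Proposition \ref{many} and a union bound over the $n^{o(1)}$ cells and values of $\eps$. The other $\eps$ are handled by \eqref{tiny}.
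\end{proof}

\subsection{Proof of the main theorem}

As in \cite{DM}, the bounds above are uniform in the mass of the band, so a random mass may be inserted. In Steps I to III all statements hold almost surely, for large $n$, uniformly in $t$.

\paragraph{Step I (All sample sizes).} Fix $\theta>0$. By the Borel--Cantelli lemma, Propositions \ref{upper} and \ref{lower} hold eventually along $n_j=\lfloor(1+\theta)^j\rfloor$. For $n_j\le n<n_{j+1}$, (T1) applied to $X_{n_j+1},\dots,X_n$ gives, for all bands,
\[
|W_n(S)-W_{n_j}(S)|\le C\sqrt{\theta nP(S)L}+CL,
\]
with $C$ independent of $\theta$. As $\theta$ is arbitrary, both propositions hold almost surely for all large $n$ and all $|\eps|\le\hi/2$, with $2\tau_n$ in place of $\tau_n$.

\paragraph{Step II (Probability scale).} Let $H_n=\{x:\sca xu\le Y_n(t)\}$ and $\eps_n(t)=P(H_n)-\alpha$. By (T1) and \cond1, $|\eps_n(t)|\le C\sqrt{L/n}$ and $P(\partial H_n)=0$. By (T1) again, $0\le P_n(H_n)-\alpha\le P_n(\partial H_n)\le CL/n$. Hence
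\[
K_n(t)=\sqrt n\,\eps_n(t)+\E_n(t)=\Lambda_n(H(t))-\Lambda_n(H_n)+O(L/\sqrt n).
\]
It follows that $\sqrt n|K_n(t)|=|W_n(S(t,\eps_n(t)))|+O(L)$, and then by (T1) that $\sqrt n\,\eps_n=-\E_n+O(n^{-1/4}L)$. The upper bound of Step I becomes
\begin{equation}\label{Kup}
|K_n(t)|/c_n\le(\kappa(t)+\eta)|\E_n(t)|^{1/2}+CL^{-3/2}.
\end{equation}

Let $\omega_n(\tau)=\sup\{|\E_n(t)-\E_n(t')|:t,t'\in T,\ |t-t'|\le\tau\}$. Apply the lower bound of Step I with $\eps=\eps_n(t)$. By (T1), replacing $\eps_n(t)$ by $\eps_n(t')$ changes $|W_n(S(t',\cdot))|$ by at most $C\sqrt{nL|\eps_n(t)-\eps_n(t')|}+CL$. So for each $t$ there is $t'\in T$ with $|t'-t|\le2\tau_n$ and
\begin{equation}\label{Klow}
|K_n(t')|/c_n\ge(k(t)-\eta)|\E_n(t)|^{1/2}-C\omega_n(2\tau_n)^{1/2}-CL^{-3/2}.
\end{equation}
By Lemma \ref{small}, $L^{-3/2}=o(\|\E_n\|_T^{1/2})$.

\paragraph{Step III (Quantile scale).} By Step II and Lemma \ref{small}, we have $|Y_n-Y|\le|\eps_n|/m<y_n$, where $y_n=2\|\E_n\|_T/(m\sqrt n)$. Also $\log(1/y_n)\sim L/2$, and $\|\E_n\|_T=O(\sqrt{\log L})$ by (T4). Then \cond3 gives
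\[
\|hR_n-K_n\|_T\le\sqrt n\,\rho(y_n)=o\Big(\frac{c_n\|\E_n\|_T^{3/2}}{\sqrt{\log L}}\Big)=o\big(c_n\|\E_n\|_T^{1/2}\big).
\]
Write $D_n(k)=\|k|\E_n|^{1/2}/h\|_T$, which is at least $\|\E_n\|_T^{1/2}/M$. The function $h$ is uniformly continuous and $\eta$ is arbitrary. So for each continuous $k$ with $1\le k\le\kappa$, almost surely,
\begin{equation}\label{sandwich}
(1-o(1))D_n(k)-C\omega_n(2\tau_n)^{1/2}\le\frac{\|R_n\|_T}{c_n}\le(1+o(1))D_n(\kappa).
\end{equation}

\paragraph{Step IV (Limits).} Recall that $t\mapsto1_{H(t)}$ is uniformly continuous in $L^1(P)$. By (T4), $\omega_n(2\tau_n)$ tends to zero in probability and is $o(\sqrt{\log L})$ almost surely. For every bounded Borel $k\ge0$, (T4) also gives
\[
\limsup_{n\to\infty}\frac{D_n(k)}{(\log L)^{1/4}}=\sup_{t\in T}\frac{k(t)(2\alpha(1-\alpha))^{1/4}}{h(t)}\quad a.s.
\]
By Theorem \ref{slices}(i) and Proposition \ref{index}(i), $\kappa$ is lower semicontinuous on $T$. It is thus the increasing pointwise limit of continuous functions $k_j\ge1$. Using $k_j$ in \eqref{sandwich} and letting $j\to\infty$ proves \eqref{lil}.

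Let $D(k)=\|k|\B|^{1/2}/h\|_T$. The pair $(D_n(k_j),D_n(\kappa))$ converges in law to $(D(k_j),D(\kappa))$, and $D(k_j)\uparrow D(\kappa)>0$ almost surely. With \eqref{sandwich} this proves \eqref{ratio} and the limit law.

\paragraph{Step V (Almost sure ratio).} Suppose $\Ex|X|^p<\infty$, and let $\tilde H=\{x:\sca x{u'}\le Y(t)\}$. By \eqref{thin}, $P(H(t)\triangle\tilde H)\le CR|u-u'|+CR^{-p}$ for all $R>0$. The sets $\tilde H$ and $H(t')$ are nested, so $P(\tilde H\triangle H(t'))\le|\alpha-\alpha'|+P(H(t)\triangle\tilde H)$. Hence $P(H(t)\triangle H(t'))\le C|t-t'|^{p/(1+p)}$, and (T1) gives $\omega_n(2\tau_n)=o(1/L)$ almost surely. If $\kappa$ is continuous, take $k=\kappa$ in \eqref{sandwich} and use Lemma \ref{small}. \qed

\subsection{Proof of Theorem \ref{generic}}

We show that for a dense set of $t$ the slice $\mu_t$ charges no flat of dimension $d-2$, so that $\kappa(t)=\sqrt d$. This suffices. Indeed $h$ and $\B$ are continuous, and $D_n(\kappa)/D_n(\sqrt d)$ then tends in law to $D(\kappa)/D(\sqrt d)=1$.

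Let $Q$ be the sum of $P$ and the standard Gaussian law, and let $e=d-2$. For an affinely independent tuple $x=(x_1,\dots,x_e)$, let $G_x$ be its affine hull. Let $V_x$ be the three-dimensional space of affine functions vanishing on $G_x$. A basis of $V_x$ defines a map $\pi_x$ from $\R^d\setminus G_x$ to the projective plane. Its fibers are the sets $G\setminus G_x$, where $G\supset G_x$ is a flat of dimension $d-2$. The kernel of $d\pi_x(y)$ is spanned by the $x_i-y$. For $d=2$ the tuple is empty and $\pi_x$ is the usual embedding.

\paragraph{Step I.} For $Q^{\otimes e}$-almost every $x$, the image $\nu_x$ of $P$ under $\pi_x$ charges no $C^1$ curve.

By exhaustion in increasing dimension, $P$ is a countable sum of measures $P^i$, each carried by a $C^1$ submanifold $\mathcal M_i$ and charging no $C^1$ submanifold of smaller dimension. By assumption $\dim\mathcal M_i\ge2$. Let $y\in\mathcal M_i$. As $Q$ charges no hyperplane, for almost every $x$ the tangent space at $y$ and the $e$ vectors $x_j-y$ together span $\R^d$. By Fubini's theorem, for almost every $x$ the restriction of $\pi_x$ to $\mathcal M_i$ is a submersion at $P^i$-almost every point. On the open set where it is a submersion, the preimage of a curve is a submanifold of smaller dimension, hence is $P^i$-null.

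\paragraph{Step II.} Let $\Xi$ be the open set of affine functions $\xi=a(\sca\cdot u-Y(t))$, with $a>0$ and $t$ interior to $T$. Call $(\xi,x)$ \emph{bad} if $\xi\in V_x\cap\Xi$ and $\mu_t$ charges a fiber of $\pi_x$. This is a Borel condition, since it says that $\mu_t^{\otimes2}$ charges $\{\pi_x(y)=\pi_x(y')\}$. We show that for $x$ as in Step I the bad $\xi$ form a null subset of $V_x$.

Suppose $\mu_t(G\setminus G_x)>0$ for such a fiber. Then $G\subset\partial H(t)$. Take a ball $U$, open and at positive distance from $G_x$, with $\mu_t(G\cap U)=3\eta>0$. Theorem \ref{slices}(ii) gives $\mu_{t,\eps}(G^{\eps/\delta_0})\ge\mu_t(G)-\eta$ for small $\eps>0$. Weak convergence gives $\limsup_{\eps\to0}\mu_{t,\eps}(G^{\eps/\delta_0}\setminus U)\le\mu_t(G\setminus U)$. Hence $P(G^{\eps/\delta_0}\cap U)\ge\eta\eps$ for small $\eps$. As $\pi_x$ is Lipschitz near $U$, the measure $\nu_x$ has positive upper one-dimensional density at the point $\pi_x(G\setminus G_x)$. This point lies on the projective line defined by $\xi$. By (T5), applied in affine charts, almost no line contains such a point.

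\paragraph{Step III.} As $\delta\to0$, the measure $(2\delta)^{-1}1_{\{|\xi|\le\delta\}}Q$ converges weakly to a measure $\sigma_\xi$. This limit is a combination, with positive coefficients, of $\mu_t$ and a nondegenerate Gaussian law on $\partial H(t)$. Let $\Theta(\xi,x)\ge0$ be continuous, with compact support in the product of $\Xi$ and the set of independent tuples. Fatou's lemma and Fubini's theorem give
\[
\iint\Theta\,d\sigma_\xi^{\otimes e}(x)\,d\xi\le\int\frac1{J(x)}\int_{V_x}\Theta\,d\xi\,dQ^{\otimes e}(x),
\]
where $J(x)>0$ is the Jacobian of $\xi\mapsto(\xi(x_i))_{i\le e}$. Both sides define Radon measures, so the inequality extends to Borel functions. By Step II, for almost every $\xi$ the bad $x$ are $\sigma_\xi^{\otimes e}$-null.

Fix such a $\xi$. Suppose that $\mu_t$ charges a flat of dimension at most $d-2$, and take one, $G'$, of minimal dimension $j$. Draw $x_1,\dots,x_j$ from $\mu_t|_{G'}$, and the other $e-j$ points from the Gaussian law on $\partial H(t)$. Almost surely $x$ is independent, $G'$ and $x$ span a flat of dimension $d-2$, and $G_x\cap G'$ is a proper subflat of $G'$, hence is $\mu_t$-null. These tuples are bad and have positive $\sigma_\xi^{\otimes e}$-measure, a contradiction. The first assertion follows.

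\paragraph{Step IV.} Let $d\ge3$ and $1/2\in\Delta$. Suppose that $P$ charges no hyperplane but charges a $C^1$ curve $\Gamma$. By differentiation of measures there is $y\in\Gamma$ with $P(\Gamma\cap B(y,r))\ge cr$ for small $r$. The unit normals to $\Gamma$ at $y$ form a connected sphere. On it, $u\mapsto F_u(\sca yu)$ is continuous, and its values at $u$ and $-u$ sum to one. It thus takes the value $1/2$, and $\Gamma$ is tangent at $y$ to some $\partial H(u,1/2)$. Then \eqref{thin} gives $P(\Gamma\cap B(y,r))=o(r)$, a contradiction. \qed

\subsection{Proof of Theorem \ref{free}}

\paragraph{Upper bound.} We show that the bands of mass at most $\hi$ have a $2\gamma$-net of size at most $n^{d/2+o(1)}$. Take $Z$ as in (T1), for the symmetric differences of two half-spaces. Since $P$ charges no hyperplane, we can take $Z$ in general position. Half-spaces with the same trace on $Z$ are $\gamma$-close. The two half-spaces that define one of our bands have traces differing in at most $l=\lceil L^8\rceil$ points. It remains to count such pairs of traces, for which we use the sampling method of Clarkson and Shor \cite{CS}.

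Traces correspond to the cells cut by the great spheres $\{\xi:\xi(z)=0\}$, $z\in Z$, in the unit sphere of the space of affine functions. Each cell has a vertex, and each vertex lies on $d$ spheres and in $2^d$ cells. Up to a constant it is thus enough to count the pairs of vertices that are strictly separated by at most $l$ spheres. Keep each sphere independently with probability $1/l$. With probability at least $l^{-2d}/4$, such a pair becomes a pair of vertices of one cell of the remaining arrangement. By (T6), applied in two opposite hemispheres, that arrangement has at most $C|Z|^dL^d$ pairs of this kind. The count is therefore at most $Cl^{2d}|Z|^dL^d=n^{d/2+o(1)}$.

By Lemma \ref{chi}, the bound of Proposition \ref{upper} holds with $\sqrt d$ in place of $\kappa(t)$ for all bands of mass at most $\hi$. Steps I and II of the main proof apply to the band $H(t)\triangle H_n$, the continuity of the $F_u$ replacing \cond1. They give \eqref{Kup} on $T_*$ with $\sqrt d$. Lemma \ref{small} completes the proof of the first assertion.

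\paragraph{Lower bound.} Let $P$ be absolutely continuous, and fix $\Delta$, $\eta$ and $\tau>0$. For each $u$, apply Lebesgue's differentiation theorem to the restrictions of the density to the hyperplanes normal to $u$, seen as a function with values in $L^1(u^\perp)$. For almost every $t$, the band $S(t,\eps)$ then has width $O(|\eps|)$, and $\mu_{t,\eps}$ converges to a law with a density on $\partial H(t)$. Such a law has index $\sqrt d$.

Countably many of the neighborhoods $\mathcal V$ of Proposition \ref{many} cover the laws of index $\sqrt d$. Cover $T$ by finitely many cells of positive measure and diameter at most $\tau$. Each cell contains a set of positive measure on which (a) holds for all $0<|\eps|\le1/C_1$, with one $\mathcal V$ and one $C_1$. By Fubini's theorem, the sections of this set have measure at least $c$ for a set of directions of positive measure. Take a maximal $|\eps|$-separated set of these directions, and a maximal $|\eps|$-separated set of levels in each section. This gives at least $c|\eps|^{-d}$ bands that satisfy (a) and (b).

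Hence Proposition \ref{lower} holds with $k=\sqrt d$ and with $\tau$ in place of $\tau_n$. As in \eqref{Klow}, almost surely for large $n$,
\[
\|K_n\|_{T_*}/c_n\ge(\sqrt d-\eta)\|\E_n\|_T^{1/2}-C\omega_n(\tau)^{1/2}-o(1),
\]
with $C$ independent of $\tau$. Up to a null set $H(t)=\{x:F_u(\sca xu)\le\alpha\}$, so $t\mapsto1_{H(t)}$ is again continuous in $L^1(P)$. Apply (T4), let $\tau$ and $\eta$ tend to zero, and let $\Delta$ increase to $(0,1)$. Since $\|\B\|_T\uparrow\|\B\|_{T_*}>0$ and $\max(2\alpha(1-\alpha))^{1/4}=2^{-1/4}$, both limits follow from this and the upper bound. \qed

\section{Appendix}

\subsection{Technical lemmas}

\begin{lemma}\label{chi}
Fix $q,r\ge1$, $\eta>0$ and a VC class. Consider a family, depending on $n$, of $q$-tuples of disjoint sets of the class. Suppose it has a $C\gamma$-net in $L^1(P)$ of size at most $n^{r/2+o(1)}$. Then with high probability every tuple of the family satisfies
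\[
\sum_{i\le q}\vartheta(B_i)^2\le r+\eta,\qquad\text{where }\vartheta(B)=\frac{W_n(B)}{\sqrt{nL(P(B)+\gamma L)}} .
\]
\end{lemma}

\begin{proof}
We may take the net inside the family. For a unit vector $a\in\R^q$ we have $\sum a_i\vartheta(B_i)=W_n(f)/\sqrt{nL}$, where $\int f^2dP\le1$ and $|f|\le(\gamma L)^{-1/2}=n^{1/4}L^2$. By Bernstein's inequality this exceeds $x>0$ with probability at most $n^{-x^2/2+o(1)}$. Take $x^2=r+\eta/4$. A union bound over the net and over a fine finite net of unit vectors gives the result on the net, with $\eta/2$. By (T1), with high probability $\vartheta$ is bounded on the class and $|\vartheta(B)-\vartheta(B')|\le CL^{-1/2}$ whenever $P(B\triangle B')\le C\gamma$. This extends the result to the whole family.
\end{proof}

For $0<\beta<1$ let $I_r(\beta)$ be the open set of $r$-tuples of points of norm less than $1/\beta$ that span a simplex of $(r-1)$-volume greater than $\beta$. A single point has volume one.

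\begin{lemma}\label{rank}
Let $g$ be bounded and continuous and satisfy \eqref{feasible}, and let $\zeta>0$. There are $\beta>0$ and a weak neighborhood $\mathcal V$ of $\mu$ such that, for $\nu\in\mathcal V$, $1\le r\le d$ and Borel sets $A$,
\[
\int_Ag^2d\nu\ge r-1+\zeta\quad\Longrightarrow\quad\nu^{\otimes r}\big(A^r\cap I_r(\beta)\big)\ge\beta .
\]
\end{lemma}

\begin{proof}
Otherwise, for some $r$, the implication fails with $\beta=1/j$ for laws $\nu_j\to\mu$ and sets $A_j$. By tightness a subsequence of $\nu_j|_{A_j}$ converges weakly to a measure $\mu'\le\mu$, and $\int g^2d\mu'\ge r-1+\zeta$. Each open set $I_r(\beta)$ is $\mu'^{\otimes r}$-null. So the support of $\mu'$ contains no $r$ affinely independent points, and lies in a flat of rank at most $r-1$. This contradicts \eqref{feasible}.
\end{proof}

\begin{lemma}\label{small}
If $P(H(t))=\alpha$ on $T$, then almost surely $\|\E_n\|_T\ge1/L$ for large $n$.
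\end{lemma}

\begin{proof}
Fix $u$ and cut $\Delta$ into $\lceil L\rceil$ equal intervals. Condition on the values of $\E_n(u,\cdot)$ at the first $j\ge1$ endpoints, and suppose they lie in $[-1/L,1/L]$. The count in the next band is then binomial with variance of order $n/L$. It falls in a given interval of length $2\sqrt n/L$ with probability at most $CL^{-1/2}$. Thus $\P(\|\E_n\|_T<1/L)\le(CL^{-1/2})^{L}$ for large $n$, which is summable.
\end{proof}

\subsection{Tools used in the proofs}\label{tools}

All our classes of sets are contained in semialgebraic families of bounded complexity. These are Vapnik--Chervonenkis (VC) classes, and their suprema are measurable on the completed probability space. In (T1) and (T2) the constants depend only on the class $\mathcal C$.

\smallskip\noindent\textbf{(T1) Relative deviations} \cite[Theorem 5.1]{BBL}. For $1\le j\le n$, with probability at least $1-n^{-3}$,
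\[
|W_j(A)|\le C\big(\sqrt{jP(A)L}+L\big)\quad\text{for all }A\in\mathcal C .
\]
Take $j=\lceil C'L/\gamma\rceil$ with $C'$ large. For large $n$, a typical sample $Z$ of this size $n^{1/2+o(1)}$ then meets every $A\in\mathcal C$ with $P(A)>\gamma$, as in \cite{HW}. It has at most $L^8$ points in every $A\in\mathcal C$ with $P(A)\le\hi$.

\smallskip\noindent\textbf{(T2) Entropy} \cite[Theorems 2.6.4 and 2.14.1]{VW}. For any probability $\nu$ and $0<a<1$, the class $\mathcal C$ has an $a$-net in $L^1(\nu)$ of size at most $(C/a)^C$. If $Z_1,\dots,Z_j$ are independent with law $\nu$ and $|f|\le1$, then
\[
\Ex\sup_{A\in\mathcal C}\Big|\sum_{i\le j}(f1_A)(Z_i)-j\int_Af\,d\nu\Big|\le C\sqrt j .
\]

\noindent\textbf{(T3) Talagrand's inequality} \cite[Theorem 1.4]{Tal}. Let $U=\max_f|\sum_{i\le n}f(X_i)|$, over finitely many $f$ with $|f|\le1$, and let $v\ge\Ex\max_f\sum_{i\le n}f(X_i)^2$. With a universal $C$,
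\[
\P(|U-\Ex U|\ge x)\le C\exp\Big(-\frac xC\log\Big(1+\frac xv\Big)\Big).
\]

\noindent\textbf{(T4) Limit theorems for half-spaces} \cite{DP,VW}. In the supremum norm over half-spaces, $\Lambda_n$ converges in law to the $P$-Brownian bridge, whose paths are uniformly continuous for $P(H\triangle H')$. Almost surely $\Lambda_n/\sqrt{2\log\log n}$ is relatively compact, and its limit points are the maps $H\mapsto\int_Hf\,dP$ with $\int f\,dP=0$ and $\int f^2dP\le1$.

\smallskip\noindent\textbf{(T5) Besicovitch's projection theorem} \cite[Theorems 6.9 and 18.1]{Mat}. Let $\nu$ be a finite planar measure and $Z_j=\{z:\limsup_{r\to0}\nu(B(z,r))/r>1/j\}$. On Borel subsets of $Z_j$, the one-dimensional Hausdorff measure is at most $Cj\nu$. A Borel set of finite length that meets every $C^1$ curve in length zero is missed by almost every line. So if $\nu$ charges no $C^1$ curve, almost every line misses $\bigcup_jZ_j$.

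\smallskip\noindent\textbf{(T6) Cells of an arrangement} \cite{AMS}. In an arrangement of $j\ge2$ hyperplanes of $\R^d$, the sum over the cells of the squared number of their faces, of all dimensions, is $O(j^d(\log j)^{\lfloor d/2\rfloor-1})$.

\end{document}
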